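# Continuous-time Safety Certificates without a Speed Bound, from Repeated Runs of One-sided Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many state measurements are needed to certify that a trajectory of an unknown continuous-time system is safe between sampling instants. We assume a bounded state space and a known one-sided Lipschitz bound, but no bound on the speed or on the ordinary Lipschitz constant. We also assume that a run can be repeated from the same initial state, with exact readings of the full state at chosen times. A randomised sampler then recovers the set of visited states, with high probability, from a number of measurements polynomial in the dimension, the inverse accuracy, and the product of the horizon and the one-sided bound. The speed enters only through the logarithm of the time spent near the initial state, and does not enter at all after a warm-up period. This yields probabilistic guarantees for barrier certificates, with the trajectory condition in integrated form. Lower bounds show that randomisation and repetition are both necessary.

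## I. Introduction

A continuous-time system must be safe at every instant, while data about it are available at finitely many. Barrier certificates [1] reduce safety to inequalities on a function of the state, and there is now a large literature on learning them from data [2].

One approach samples the whole state space, at a cost exponential in its dimension [3]. Another samples trajectories and uses compression theory [4] to obtain probably approximately correct (PAC) guarantees with no explicit dependence on the dimension [5]. Rickard, Abate and Margellos [6] carried the second approach to continuous time by tightening the certificate condition by

$$\bar t\,\mathcal M_f(\mathcal M_B\mathcal L_f+\mathcal M_f\mathcal L_B).\tag{1}$$

Here $\bar t$ is the largest sampling interval, $\mathcal M_f$ and $\mathcal L_f$ bound the speed and the Lipschitz constant of the dynamics, and $\mathcal M_B,\mathcal L_B$ depend on the certificate. Recent conformal methods [7] also fill the gaps between samples using a speed bound, which is either known or estimated from densely sampled data under a stochastic dominance assumption.

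These methods need to know the fastest time scale of the system, and must resolve it. For stiff or oscillatory systems this is expensive. The *one-sided* Lipschitz constant, familiar from reachability analysis [8], [9], is unaffected by fast dissipation or fast rotation. For that very reason it does not limit how far the state travels between two samples, and uniform sampling is exposed to aliasing [10]. Random sampling overcomes aliasing for spectra of stationary processes [11] and for sums of a few sinusoids [12], but a nonlinear trajectory need not belong to either class.

We show that a one-sided bound nevertheless suffices, at a cost polynomial in the dimension. The following results concern a bounded state space in $\mathbb R^n$, a known one-sided bound, and repeatable runs with exact full-state readings.

- A trajectory can be recovered on a uniform grid of $K$ instants from $r$ runs and $K^{1/r}\,\mathrm{poly}(n,\log K)$ measurements, when the remaining parameters are fixed (Theorem 1).
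- With no knowledge of the speed, the set of all visited states can be recovered from polynomially many measurements. The cost is polylogarithmic in the actual speed, and independent of it after a warm-up (Theorem 2). PAC guarantees for integrated barrier conditions follow (Theorem 3).
- Without a speed bound, deterministic sampling fails for this class. With a fixed number of runs, exponentially many measurements in $n$ can be necessary. The exponent $1/r$ is optimal once $n$ is a large enough multiple of $\log K$ (Theorem 4).

Our bounds count measurements, not computation, and their constants are large.

We build on three known ideas. A nonexpansive map of Euclidean space is nearly affine where it nearly preserves distances [13], a rigidity that also governs the asymptotics of contraction semigroups [14]. Signals in a low-dimensional shift-invariant space obey linear relations with small coefficients [15, Proposition 2.2]. Randomly shifted and dilated grids integrate rough functions accurately [16]. What we add is a finite-time, testable form of the rigidity, with polynomial dependence on the dimension, and its use to remove the speed bound.

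*Notation.* The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $|S|$ for the Lebesgue measure of a set of times and $\log$ for the natural logarithm. The symbol $C$ and the constants in $O(\cdot)$ are absolute. We write $B\models\psi$ if $B$ satisfies the condition $\psi$.

## II. Safety and Barrier Certificates

Let $X\subset\mathbb R^n$ have diameter at most $R$, and let $X_I,X_U\subset X$ be disjoint initial and unsafe sets. Each $x(0)\in X_I$ determines an absolutely continuous trajectory $\xi=\{x(t)\}_{t\in[0,T]}$ in $X$ with

$$\dot x(t)=f(t,x(t))\quad\text{for almost every }t.$$

The function $f$ is unknown. We call $x([0,T])$ the *trace* of $\xi$.

**Property 1 (Safety).** A trajectory is safe if its trace does not meet $X_U$.

**Assumption 1 (One-sided Bound).** We know $R$ and a number $\gamma\ge0$ such that

$$\langle f(s,x)-f(t,y),\,x-y\rangle\le\gamma R^2\qquad\forall s,t\in[0,T],\ x,y\in X.$$

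For example, suppose $f=f_0(x)+g(t,x)$, where $\langle f_0(x)-f_0(y),x-y\rangle\le\mu\|x-y\|^2$ with $\mu\ge 0$, and $\|g\|\le\bar g$. Then we may take $\gamma=\mu+2\bar g/R$. Adding a skew-symmetric linear term, or subtracting the gradient of a convex function, leaves $\gamma$ unchanged however large these terms are.

We use the assumption only through the following consequence, obtained by differentiating the left-hand side in $b$:

$$\|x(s+b)-x(t+b)\|^2\le\|x(s)-x(t)\|^2+2\gamma R^2b,\qquad b\ge0.\tag{2}$$

**Assumption 2 (Repeatable Runs).** The same trajectory can be run several times. In each run, the sampler reads the exact state at nondecreasing times of its choice. Each choice may depend on all earlier readings and on random coins.

The sampler never evaluates $f$ and never places the system at a state of its choice.

Let $B:\mathbb R^n\to\mathbb R$ be Lipschitz with constant $\mathcal M_B$. Denote by $\psi^s$ the conditions $B\le0$ on $X_I$ and $B>0$ on $X_U$, and by $\psi^\Delta(\xi)$ the condition

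$$\max_{t\in[0,T]}B(x(t))<\inf_{x\in X_U}B(x).\tag{3}$$

**Proposition 1 (Barrier Certificate).** If $B\models\psi^s\wedge\psi^\Delta(\xi)$, then $\xi$ is safe.

*Proof.* A state $x(t)\in X_U$ would have $B(x(t))\ge\inf_{X_U}B$, contradicting (3). ∎

Every certificate in the sense of [6] satisfies (3), which is obtained there by integrating a bound on $dB/dt$. We use the integrated form because approximate positions of an arbitrarily fast system do not determine its velocity.

## III. Data-Driven Guarantees

Throughout, $\rho\in(0,R]$ is an accuracy and $\alpha\in(0,\frac12]$ is a failure probability for the sampler's coins. The algorithms appear in Section IV and the longer proofs in the Appendix.

### A. The Discrete-Time Case

Consider a grid $t_j=t_0+jh\in[0,T]$, $j=0,\dots,K$, with $K\ge2$. Write $x_j=x(t_j)$ and $k=\lceil\log_2(K+1)\rceil$. The step $h$ need not be small relative to the dynamics.

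**Theorem 1 (Grid Reconstruction).** Under Assumptions 1 and 2, fix an integer $1\le r\le k$. Algorithm 1 uses at most $r$ runs and at most

$$C\,r\,K^{1/r}\,n^3\,(1+\gamma T)\Big(\frac R\rho\Big)^2\log^6\frac K\alpha\tag{4}$$

measurements. With probability at least $1-\alpha$, its estimates satisfy $\|\hat x_j-x_j\|\le\rho$ for all $j=0,\dots,K$.

For $r=k$, the cost is polylogarithmic in $K$. If a speed bound $\mathcal M_f$ is known, a grid with $K$ of order $\mathcal M_fT/\rho$ recovers the whole function $x(\cdot)$ within $2\rho$.

**Proposition 2 (Robustness).** Theorem 1 persists under each of the following changes, taken separately.

1. Every reading has an arbitrary error of norm at most $\lambda/(64R(m+1)^2)$, with $\lambda$ and $m$ as in (8).
2. The set $X$ lies in any real Hilbert space, and $n$ is such that the trace lies within $\rho/(64k\sqrt n)$ of an unknown affine subspace of dimension $n$.
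3. Assumption 1 holds only in an unknown inner product $\langle x,Py\rangle$, where $\chi^{-1}I\preceq P\preceq I$ and $\chi$ is known. The bound (4) is then multiplied by $O(n^2\chi^2)$.

Cases 1 and 3 use small modifications of Algorithm 1, given in the Appendix.

**Remark 1.** Without a speed bound, Theorem 1 says nothing about states between grid points. A rotation with period $h$ looks stationary on the grid.

### B. Extension to the Continuous-Time Case

By (2) and the pigeonhole principle, the trajectory spends a quantifiable amount of time near each state it visits, except possibly at the very start. This time may be exponentially small in $n$, but the bound does not depend on the speed. A random grid with exponentially many points therefore sees the whole trace, and Theorem 1 reconstructs that grid at polynomial cost.

To account for the start, define the *dwell time*

$$\tau=\big|\{t\in[0,T/2]:\ \|x(t)-x(0)\|\le\rho/6\}\big|.$$

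It is positive by continuity, and the sampler does not know it.

**Theorem 2 (Reconstruction without a Speed Bound).** Under Assumptions 1 and 2, Algorithm 2 takes only $n,R,\gamma,T,\rho,\alpha$ as inputs and almost surely returns a finite set $\tilde\xi\subset\mathbb R^n$. With probability at least $1-\alpha$, both of the following hold.

1. Every point of the trace is within $\rho$ of $\tilde\xi$, and every point of $\tilde\xi$ is within $\rho/6$ of the trace.
2. The algorithm uses at most $C\Lambda$ runs and at most

$$C\,n^3(1+\gamma T)\Big(\frac R\rho\Big)^2\Lambda^7\ \text{ measurements},\qquad \Lambda=n\log\frac{2R}\rho+\log\frac{(1+\gamma T)\,T}{\alpha\,\tau}.\tag{5}$$

Suppose moreover that the system has been running in $X$, under Assumption 1, since time $-t_w<0$. Then

$$\Lambda\le C\Big(n\log\frac{2R}\rho+\log\frac{(1+\gamma T)(1+T/t_w)}{\alpha}\Big),\tag{6}$$

so the bound (5) is independent of the speed.

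Without a warm-up, a trajectory whose speed happens to be at most $\mathcal M_f$ has $\tau\ge\min\{T/2,\rho/(6\mathcal M_f)\}$. The cost is then polylogarithmic in this unknown speed.

We call $\tilde\xi$ the *surrogate* of $\xi$. Let the initial state, and hence $\xi$, have an unknown law $\mathbb P$. Let $\tilde{\mathbb P}$ be the resulting law of $\tilde\xi$, including the sampler's coins. Denote by $\psi_d^\Delta(\tilde\xi)$ the tightened condition

$$\max_{z\in\tilde\xi}B(z)<\inf_{x\in X_U}B(x)-d,\qquad d=\mathcal M_B\,\rho.\tag{7}$$

Unlike (1), this tightening contains no constant of the dynamics.

**Theorem 3 (Continuous-Time Guarantees).** Under Assumptions 1 and 2, draw $N$ independent surrogates.

1. Suppose a learning procedure returns a Lipschitz $B_N$ and a level $\varepsilon_N$ such that, with confidence $1-\beta$, we have $\tilde{\mathbb P}\{B_N\not\models\psi^s\wedge\psi_d^\Delta(\tilde\xi)\}\le\varepsilon_N$. Then, with the same confidence,
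$$\mathbb P\{\xi:\ B_N\not\models\psi^s\wedge\psi^\Delta(\xi)\}\le\frac{\varepsilon_N}{1-\alpha}.$$
2. Fix $\varepsilon\in(0,1)$ and $\beta\in(0,\frac12]$. Take $N=\lceil2\varepsilon^{-1}\log(1/\beta)\rceil$, $\alpha=\beta/N$ and $B(x)=\rho-\operatorname{dist}(x,X_U)$. Accept if all $N$ surrogates satisfy (7). A system that is unsafe with probability above $\varepsilon$ is accepted with probability at most $\beta$. A system whose trajectories all keep distance $2\rho$ from $X_U$ is accepted with probability at least $1-\beta$.

*Proof.* Fix $B$ and a trajectory violating (3). With probability at least $1-\alpha$, its surrogate has a point within $\rho$ of the maximiser in (3), and so violates (7). Hence, for every $B$,

$$\tilde{\mathbb P}\{B\not\models\psi_d^\Delta(\tilde\xi)\}\ge(1-\alpha)\,\mathbb P\{B\not\models\psi^\Delta(\xi)\}.$$

Part 1 follows because $\psi^s$ does not depend on the trajectory.

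In part 2, condition (7) says that $\operatorname{dist}(\tilde\xi,X_U)>\rho$. The first system is accepted with probability at most $(1-\varepsilon/2)^N\le\beta$. The second is accepted whenever all $N$ reconstructions succeed, which has probability at least $1-N\alpha$. ∎

The surrogates are independent and identically distributed, so the premise of part 1 is the type of bound supplied by compression theory [4], [5].

## IV. Trajectory Reconstruction

### A. Grid Reconstruction Algorithm

For grid indices $s,t$, define

$$H(s,t)=\|x_s-x_t\|^2-\gamma R^2h\,(s+t).$$

By (2), $H(s+b,t+b)$ is nonincreasing in $b$, and its total decrease is at most $V=R^2(1+2\gamma T)$. A pattern of sampling times that slides along the trajectory therefore changes shape appreciably in only a few places. Elsewhere it moves almost rigidly, and we can fit affine maps that advance the state.

The parameters are

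$$\lambda=\Big(\frac{\rho}{4k}\Big)^2,\quad m_0=24(n+1),\quad L=\Big\lceil32\Big(k+\log\frac1\alpha\Big)\Big\rceil,\quad m=m_0L,\quad q=\Big\lceil\frac kr\Big\rceil.\tag{8}$$

A *block* is an integer interval $[p,p+\ell)$, where $\ell$ is a power of two dividing $p$. It is *interior* if $4\ell\le p\le K-6\ell$.

Given offsets $u_0=0$ and $u_1,\dots,u_m\in\{0,\dots,3\ell-1\}$, the *defect* of an interior block is

$$D=E(p-4\ell)-E(p+3\ell),\qquad E(w)=\sum_{i,j=0}^mH(w+u_i,w+u_j).$$

Put $s_i=p-\ell+u_i$ for $i=1,\dots,m$. For $0\le b<\ell$, let $\bar x_b$ be the mean of the states $x_{s_i+b}$, and let $Y_b$ be the matrix with columns $x_{s_i+b}-\bar x_b$. Ridge regression gives the map

$$\Phi_b(z)=\bar x_b+A_b(z-\bar x_0),\qquad A_b=Y_b(Y_0^\top Y_0+\lambda I)^{-1}Y_0^\top.\tag{9}$$

**Algorithm 1 (Grid Reconstruction).** Start with the single pending block $[0,2^{qr})$. For $\ell=2^{q(r-1)},2^{q(r-2)},\dots,1$, perform the following round.

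1. Replace each pending block by its $2^q$ sub-blocks of length $\ell$. Drop those with $p>K$.
2. If $\ell=1$, read the pending states in one run, use them as their own estimates, and stop.
3. Draw $u_1,\dots,u_m$ independently and uniformly from $\{0,\dots,3\ell-1\}$, the same for all blocks of this round.
4. In one run, read for every pending interior block the state $x_p$ and the states needed for $D$ and $\Phi_1,\Phi_2,\Phi_4,\dots,\Phi_{\ell/2}$.
5. Accept the interior blocks with $D\le\lambda$. All other blocks stay pending.
6. For $t$ in an accepted block, write $t-p=b_1+\dots+b_j$ as a sum of distinct powers of two, and define $\hat x_t=\Phi_{b_j}\circ\dots\circ\Phi_{b_1}(x_p)$.

The estimates are stored implicitly, and each is evaluated by applying at most $k$ affine maps.

### B. Random Grids and the Stopping Rule

Set

$$\delta=\frac\rho6,\qquad \mathcal N=\Big(1+\frac{2R}\delta\Big)^n,\qquad T_0=\min\Big\{\frac T2,\frac{\delta^2}{\gamma R^2}\Big\},\qquad\theta=\frac{\alpha T_0}{T\mathcal N},$$

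with $T_0=T/2$ when $\gamma=0$.

**Algorithm 2 (Trace Reconstruction).** Read $x(0)$. For $i=1,2,\dots$, perform the following stage.

1. Set $\tau_i=T\theta^{2^i}$, $\alpha_i=\alpha2^{-i-1}$ and $\nu_i=2T(\mathcal N+2)/(\alpha_i\tau_i^2)$.
2. Draw $\nu\in[\nu_i,2\nu_i]$ and $\varphi\in[0,1)$ independently and uniformly. Take as grid the times $(j+\varphi)/\nu$, $j\in\mathbb Z$, that lie in $[0,T]$.
3. Run Algorithm 1 on this grid with accuracy $\delta$, failure probability $\alpha_i$ and $r=k$.
4. If at least $3\nu\tau_i$ grid times in $[0,T/2]$ have $\|\hat x_j-x(0)\|\le2\delta$, return $\tilde\xi=\{\hat x_j\}_j$.

The stopping rule looks only at the time spent near $x(0)$, because (2) transfers this information to the rest of the initial transient. The surrogate has a short description but may have exponentially many points. Step 4 and condition (7) can therefore be expensive to evaluate, although they need no further measurements.

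## V. Lower Bounds and Comparison

A sampler *decides safety with margin* $\eta$ on a family of systems if, on each member and with probability at least $2/3$, it answers "unsafe" when the trace meets $X_U$ and "safe" when the trace keeps distance $\eta$ from $X_U$. Algorithm 2 provides such a sampler with $\rho=\eta/2$ and $\alpha=1/3$.

**Theorem 4 (Lower Bounds).** Consider systems and samplers satisfying Assumptions 1 and 2.

1. *Randomisation.* For $n=2$ and any $\gamma>0$, there is a family on which no deterministic sampler that always halts decides safety with margin $R/2$.
2. *Repetition.* For every integer $K\ge1300$ and $n\ge C\log K$, there is a family of autonomous systems with $\gamma=0$, $R=2$ and speed at most $3K/T$ with the following property. Deciding safety with margin $1/10$ using at most $r$ runs and $M$ measurements requires
$$\min\{(M+1)^r,\ 2^M\}\ge K/7800.$$
3. *Accuracy and horizon.* For $n=1$, $\gamma>0$ and $0<\eta\le R$, there is a family on which deciding safety with margin $\eta$ requires a budget of at least $\frac13\lfloor\gamma TR^2/(2\pi\eta^2)\rfloor$ measurements.
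4. *Initial transient.* For $n=2$, $\gamma=0$ and no warm-up, there is a family on which no fixed budget suffices to decide safety with margin $1/6$.

Taking $n$ of order $\log K$, part 2 and Theorem 1 show that the worst-case cost of $r$ runs is $K^{1/r}$, up to powers of $\log K$. Sampling at least in proportion to the speed, as in [6], is thus unavoidable on this family when a trajectory is observed once. A second run reduces the cost to its square root. With $K$ exponential in $n$, any fixed number of runs needs exponentially many measurements, whereas Algorithm 2 needs $O(n^{10})$.

Part 3 shows that the factor $\gamma T(R/\rho)^2$ in (5) is optimal in fixed dimension, up to logarithms. Part 4 shows that the dependence on $\tau$ cannot be removed altogether. We do not claim that the powers of $n$ and $\Lambda$ are optimal.

For a direct comparison, take $\dot x=\omega Ax+g(x)$ on a fixed state space, with $A+A^\top\preceq0$, $A\ne0$ and $g$ Lipschitz. For a fixed certificate, keeping (1) constant requires order $\omega^2$ measurements per trajectory. Checking (3) from a speed bound requires order $\omega$. The bound (5) is polylogarithmic in $\omega$, and constant after a warm-up. In return, the method of [6] needs only one run and certifies the stronger derivative condition.

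## VI. Conclusion

For repeatable systems with a known one-sided Lipschitz bound, safety between samples can be certified without knowing the fastest time scale and without sampling densely at it. The number of measurements is polynomial in the dimension, and this requires both randomisation and repeated runs. The optimal power of the dimension, and the case of partial state measurements, remain open.

## Appendix

### A. Proof of Theorem 1

For weights $w_i$ with $\sum_iw_i=0$ and any indices $j_i$, expanding the squares gives

$$\Big\|\sum_iw_ix_{j_i}\Big\|^2=-\frac12\sum_{i,i'}w_iw_{i'}H(j_i,j_{i'}).\tag{10}$$

The part of $H$ that is linear in the indices cancels.

Fix an interior block $[p,p+\ell)$. For $0\le a<3\ell$, let

$$\Delta(a)=H(p-\ell,p-\ell+a)-H(p+3\ell,p+3\ell+a)\ge0.$$

Monotonicity of $H$ under shifts gives

$$|H(s,s+a)-H(s',s'+a)|\le\Delta(a)\qquad\forall s,s'\in[p-\ell,p+3\ell].\tag{11}$$

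In each term of $D$, the smaller index moves from below $p-\ell$ to at least $p+3\ell$. Hence

$$\sum_{i,j=0}^m\Delta(|u_i-u_j|)\le D.\tag{12}$$

Call a vector $c$ *admissible* if $\sum_ic_i=1$ and $\|c\|\le1$. The first lemma is a standard leverage-score argument.

**Lemma 1.** Let $y_0,\dots,y_j\in\mathbb R^n$ be independent and identically distributed. With probability at least $1-2(n+1)/(j+1)$, we have $y_0=\sum_{i\ge1}c_iy_i$ for an admissible $c$.

*Proof.* Let $\Pi$ be the orthogonal projector onto the column space of the matrix with rows $(1,y_i^\top)$. Its trace is at most $n+1$, so symmetry gives $\mathbb E\,\Pi_{00}\le(n+1)/(j+1)$. By Markov's inequality, $\Pi_{00}\le\frac12$ with the stated probability.

In that case put $c_i=\Pi_{0i}/(1-\Pi_{00})$. Since $\Pi$ fixes the matrix, $(1,y_0)=\sum_{i\ge1}c_i(1,y_i)$. Since $\Pi^2=\Pi$, we have $\|c\|^2=\Pi_{00}/(1-\Pi_{00})\le1$. ∎

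Say that $t\in[p,p+\ell)$ is *represented* if some admissible $c\in\mathbb R^m$ satisfies

$$\|e_b\|^2\le\tfrac32\lambda\quad\text{for all }0\le b<\ell,\qquad\text{where } e_b=x_{t+b}-\sum_ic_ix_{s_i+b}.\tag{13}$$

The next lemma applies to every index, including those whose states are far from all measured ones.

**Lemma 2.** For each fixed $t\in[p,p+\ell)$, the probability that $D\le\lambda$ and $t$ is not represented is at most $e^{1-L/16}$.

*Proof.* Let $g=\mathbb E\min\{1,\Delta(u_1)/\lambda\}$, a deterministic number.

Suppose first that $g>1/(8m_0)$. If $D\le\lambda$, the terms of (12) with $j=0$ give $\sum_{i\ge1}\min\{1,\Delta(u_i)/\lambda\}\le1$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the exponential Markov inequality bounds the probability of this event by $e(1-g/2)^m\le e^{1-L/16}$.

Suppose now that $g\le1/(8m_0)$. Split $\{1,\dots,m\}$ into $L$ batches of size $m_0$. Call a batch $\mathcal B$ *useful* if both of the following hold.

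(a) $\sum_{i\in\mathcal B}\Delta(|s_i-t|)\le\lambda$.

(b) There are an integer $b_0$ and an admissible $c$ supported on $\mathcal B$ such that $x_{t+b_0}=\sum_ic_ix_{s_i+b_0}$, where $t+b_0$ and all $s_i+b_0$ with $c_i\ne0$ lie in $[p,p+\ell)$.

The variable $|s_i-t|$ takes each value with probability at most $2/(3\ell)$, so $\mathbb E\min\{1,\Delta(|s_i-t|)/\lambda\}\le2g$. By Markov's inequality, (a) fails with probability at most $2m_0g\le\frac14$.

For (b), draw an auxiliary $v$ uniformly from $\{0,\dots,\ell-1\}$ and put $b_0=p+v-t$. The window $[t-v,t-v+\ell)$ lies inside $[p-\ell,p+2\ell)$. The number $j$ of batch points $s_i$ in this window is therefore binomial with parameters $(m_0,\frac13)$, independently of $v$.

Given $j$, the index $t+b_0=p+v$ and the $j$ shifted indices $s_i+b_0$ are independent and uniform on $[p,p+\ell)$. Lemma 1 applies to the corresponding states. Since $\mathbb E[1/(j+1)]\le3/(m_0+1)$, condition (b) fails with probability at most $6(n+1)/m_0=\frac14$.

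The batches are independent, so some batch is useful except with probability $2^{-L}\le e^{1-L/16}$. Take its $c$, and apply (10) with weights $(1,-c)$ at the shifts $b$ and $b_0$. If $D\le\lambda$, then (11), (12) and $|c_i|\le1$ give

$$\|e_b\|^2-\|e_{b_0}\|^2\le\sum_{i\in\mathcal B}\Delta(|s_i-t|)+\frac12\Delta(0)+\frac12\sum_{i,i'\in\mathcal B}\Delta(|u_i-u_{i'}|)\le\lambda+\frac D2\le\frac32\lambda.\tag{14}$$

Since $e_{b_0}=0$, the index $t$ is represented. ∎

**Lemma 3.** Suppose $D\le\lambda$ and $0\le b<\ell$. Then $\|A_b\|\le1$, and every represented $t$ satisfies $\|x_{t+b}-\Phi_b(x_t)\|\le4\sqrt\lambda$.

*Proof.* Given $w\in\mathbb R^m$, subtract the mean of its entries to obtain $w'$. Then $Y_bw=\sum_iw_i'x_{s_i+b}$ and $|w_i'|\le\|w\|$. By (10)–(12),

$$\|Y_bw\|^2-\|Y_0w\|^2\le\tfrac12D\|w\|^2.$$

Consequently

$$Y_b^\top Y_b\preceq G,\qquad\text{where }G=Y_0^\top Y_0+\lambda I.\tag{15}$$

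Both $Y_bG^{-1/2}$ and $Y_0G^{-1/2}$ thus have norm at most one, so $\|A_b\|\le1$. Moreover, $Y_b-A_bY_0=\lambda Y_bG^{-1}$ has norm at most $\sqrt\lambda$. With $c$ as in (13),

$$x_{t+b}-\Phi_b(x_t)=e_b-A_be_0+(Y_b-A_bY_0)c.\tag{16}$$

This has norm at most $(2\sqrt{3/2}+1)\sqrt\lambda\le4\sqrt\lambda$. ∎

*Accuracy.* Apply Lemma 2 to every round and every index of every interior block of that length, whether or not the block is examined. The total failure probability is at most $k2^ke^{1-L/16}\le\alpha$.

Outside this event, all indices of all accepted blocks are represented. In step 6, the partial sums $p+b_1+\dots+b_i$ stay in the block. By Lemma 3, each map adds at most $4\sqrt\lambda$ to the error and does not amplify earlier errors. There are at most $k$ maps, so the final error is at most $4k\sqrt\lambda=\rho$.

*Cost.* Within a round, $E$ is nonincreasing, with total decrease at most $(m+1)^2V$. The intervals $[p-4\ell,p+3\ell)$ overlap at most sevenfold. Hence

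$$\sum_{\text{interior blocks}}D\le7(m+1)^2V.\tag{17}$$

At most ten blocks with $p\le K$ are not interior, so at most $10+7(m+1)^2V/\lambda$ blocks stay pending. Each is split into $2^q\le4K^{1/r}$ blocks, and examining a block takes at most $(k+4)(m+1)$ measurements. The total is $O(rK^{1/r}km^3V/\lambda)$, and substituting (8) gives (4). Each round uses one run. ∎

### B. Proof of Proposition 2

*Case 1.* Let $\zeta=\lambda/(64R(m+1)^2)$. Accept a block when its measured defect is at most $\lambda/2$, and compute (9) from the readings.

Each squared distance is perturbed by at most $8R\zeta$, and hence $D$ by at most $\lambda/4$. Accepted blocks have true defect at most $3\lambda/4$. Rejected interior blocks have true defect above $\lambda/4$, so the cost bound grows by a factor of at most four.

For the measured matrices, $\|Y_bw\|^2-\|Y_0w\|^2\le\frac12(D+\lambda/4)\|w\|^2$, so (15) still holds. Replacing the states $x_{s_i+b}$ in (13) by their readings gives $\|e_b\|\le\sqrt{3\lambda/2}+\sqrt m\,\zeta\le\frac54\sqrt\lambda$. By (16), the final error is at most $\zeta+\frac72k\sqrt\lambda\le\rho$.

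*Case 2.* The dimension was used only in Lemma 1. Apply that lemma to the projections of the states onto the subspace. In place of $e_{b_0}=0$, we obtain

$$\|e_{b_0}\|\le(1+\sqrt{m_0})\frac{\rho}{64k\sqrt n}\le\frac{\sqrt\lambda}2.$$

Then (14) gives $\|e_b\|^2\le\frac74\lambda$, and (16) still has norm at most $4\sqrt\lambda$.

*Case 3.* Define $H$ with the norm $\|x\|_P^2=\langle x,Px\rangle$, and take $\lambda=(\rho/(4k\chi))^2$. Lemma 2, (15) and (17) hold in this inner product, but the defects can no longer be computed.

For each interior block $\mathcal I$ examined in a round, write $D_{\mathcal I}=\langle(P,1),v_{\mathcal I}\rangle$. The vector $v_{\mathcal I}$ is determined by the readings and lies in a space of dimension $n_0=n(n+1)/2+1$. Define its sensitivity, in the sense of [17], by

$$\varsigma_{\mathcal I}=\max\Big\{|\langle\pi,v_{\mathcal I}\rangle|:\ \sum_{\mathcal I'}|\langle\pi,v_{\mathcal I'}\rangle|\le1\Big\}.$$

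Accept $\mathcal I$ if $\varsigma_{\mathcal I}\le\lambda/(7(m+1)^2V)$. Since the defects are nonnegative, (17) then gives $D_{\mathcal I}\le\lambda$.

The vectors $(\langle\pi,v_{\mathcal I}\rangle)_{\mathcal I}$ form a space of dimension at most $n_0$. By Auerbach's lemma, it has a basis $g_1,g_2,\dots$ of unit $\ell_1$-norm whose coordinate functionals have norm one. Thus $\varsigma_{\mathcal I}\le\sum_j|g_j(\mathcal I)|$, and so $\sum_{\mathcal I}\varsigma_{\mathcal I}\le n_0$. At most $7n_0(m+1)^2V/\lambda$ interior blocks are rejected, which gives the stated cost.

On an accepted block, choose any $\hat P$ with $\chi^{-1}I\preceq\hat P\preceq I$ and $Y_b^\top\hat PY_b\preceq Y_0^\top\hat PY_0+\lambda I$ for $b=1,2,4,\dots,\ell/2$. The matrix $P$ is feasible, so such a choice exists. Form (9) in the inner product of $\hat P$. The maps are nonexpansive in that norm, and (16) has $\hat P$-norm at most $4\sqrt{\chi\lambda}$. The final Euclidean error is at most $4k\chi\sqrt\lambda=\rho$. ∎

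### C. Proof of Theorem 2

The following estimate is of the type used in [16].

**Lemma 4.** Let $S\subset[0,T]$ be closed, and let $\nu\in[\nu_0,2\nu_0]$ and $\varphi\in[0,1)$ be independent and uniform. Put $Z(S)=\nu^{-1}\#\{j\in\mathbb Z:(j+\varphi)/\nu\in S\}$. Then $\mathbb E(Z(S)-|S|)^2\le2|S|/\nu_0$.

*Proof.* Let $F(\omega)=\int_Se^{-2\pi\mathrm i\omega t}\,dt$. For fixed $\nu$, the $l$-th Fourier coefficient of $Z(S)$ as a function of $\varphi$ is $F(l\nu)$. Parseval's identity gives

$$\mathbb E(Z(S)-|S|)^2=\sum_{l\ge1}\frac1{l\nu_0}\int_{l\nu_0\le|\omega|\le2l\nu_0}|F(\omega)|^2\,d\omega.$$

For fixed $\omega$, let $l_0$ be the smallest contributing $l$. All others are at most $2l_0$, so their reciprocals sum to at most $(l_0+1)/l_0\le2$. Finally, $\int|F|^2=|S|$. ∎

**Lemma 5.** For every $\eta>0$, every closed time interval of length $T'$ contains a compact set $S$ with $|S|\ge T'/(1+2R/\eta)^n$ such that $x(S)$ has diameter at most $2\eta$.

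*Proof.* By the volume bound on packings, $X$ is covered by at most $(1+2R/\eta)^n$ closed balls of radius $\eta$. Take the ball whose preimage in the interval has the largest measure. ∎

Choose a set $\mathcal Y$ of at most $\mathcal N$ points of the trace such that every point of the trace is within $\delta$ of one of them. Consider the following sets, which do not depend on the sampler's coins:

$$\begin{aligned}
S_-&=\{t\in[0,T/2]:\|x(t)-x(0)\|\le\delta\},\\
S_+&=\{t\in[0,T/2]:\|x(t)-x(0)\|\le3\delta\},\\
S_y&=\{t\in[0,T]:\|x(t)-y\|\le4\delta\},\qquad y\in\mathcal Y.
\end{aligned}$$

Call stage $i$ *good* if Algorithm 1 succeeds and $|Z(S)-|S||<\tau_i$ for all these sets. By Theorem 1, Lemma 4 and Chebyshev's inequality, stage $i$ is good with probability at least $1-2\alpha_i$. All stages are therefore good with probability at least $1-\alpha$.

In a good stage, the count in step 4 lies between $\nu Z(S_-)$ and $\nu Z(S_+)$.

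*Accuracy.* Suppose the algorithm stops in a good stage $i$. Then $|S_+|\ge2\tau_i$. We claim that $|S_y|\ge2\tau_i$ for every $y=x(t)\in\mathcal Y$.

If $t\le T_0$, then $S_++t\subset[0,T]$. For $a\in S_+$, (2) gives

$$\|x(a+t)-x(t)\|^2\le9\delta^2+2\gamma R^2T_0\le11\delta^2.$$

Hence $S_++t\subset S_y$, and the claim holds.

If $t>T_0$, apply Lemma 5 to $[t-T_0,t]$ with $\eta=\delta$. Shift the resulting set $S$ forward by $b=t-\max S\le T_0$. By (2), every $a\in S$ satisfies $\|x(a+b)-x(t)\|^2\le6\delta^2$. Hence $S+b\subset S_y$, and

$$|S_y|\ge T_0/\mathcal N\ge T\theta\ge2\tau_i,$$

because $\theta\le\frac12$. This proves the claim.

It follows that $Z(S_y)>0$, so each $S_y$ contains a grid time. Every point of the trace is thus within $\delta+4\delta+\delta=\rho$ of $\tilde\xi$. Every point of $\tilde\xi$ is within $\delta$ of a grid state.

*Cost.* Since $|S_-|=\tau$, any good stage with $4\tau_i\le\tau$ stops. As $\alpha_i\to0$, the algorithm stops almost surely.

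The first index $i^*$ with $4\tau_{i^*}\le\tau$ satisfies

$$2^{i^*}\log(1/\theta)\le2\max\{\log(1/\theta),\ \log(4T/\tau)\}=O(\Lambda).$$

In stage $i$ we have $K\le2\nu_iT$, so $\log(K/\alpha_i)=O(2^i\log(1/\theta))$. With $r=k$, the factor $rK^{1/r}$ in (4) is $O(\log K)$. Summing the resulting geometric series over $i\le i^*$ gives (5) and the bound on the number of runs.

*Warm-up.* Put $T'=\min\{t_w,T_0/4\}$, and apply Lemma 5 to $[-T',0]$ with $\eta=\delta/4$. Shift $S$ forward by $b=-\min S\le T'$. Then $S+b\subset[0,T/2]$. By (2), every $a\in S$ satisfies $\|x(a+b)-x(0)\|^2\le\delta^2/4+\delta^2/2$. Hence $\tau\ge T'/(1+48R/\rho)^n$, which gives (6). ∎

### D. Proof of Theorem 4

**Part 1.** Let $X$ be the disc of radius $R/2$ about the origin, with $x(0)=(R/2,0)$ and $X_U=\{x\in X:x_1\le0\}$. On $f=0$, the sampler answers "safe" after reading at finitely many times $t_i$.

By Dirichlet's simultaneous approximation theorem, there is $\omega\ge\gamma+2\pi/T$ for which all $\omega t_i$ are as close to $2\pi\mathbb Z$ as we wish. We can therefore choose a $C^1$ function $\vartheta$ with $\vartheta(0)=0$, $|\dot\vartheta|\le\gamma$ and $\omega t_i+\vartheta(t_i)\in2\pi\mathbb Z$.

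Let $J$ be the rotation by a right angle. The system $\dot x=(\omega+\dot\vartheta(t))Jx$ satisfies Assumption 1 and produces the same readings. It completes a full turn, so it is unsafe.

**Part 2.** We work on the horizon $[0,K]$ with speed at most $3$. Rescaling time then gives the statement.

*An oscillator that does not recur.* Draw $n'=\lceil800\log(50K)\rceil$ frequencies $\omega_j$ independently with density $1-|\omega|$ on $[-1,1]$, and put

$$\Gamma(t)=\frac1{n'}\sum_j\cos\omega_jt.$$

Its mean is $2(1-\cos t)/t^2\in[0,4/t^2]$. By Hoeffding's inequality, at each fixed $t$ it deviates from its mean by $1/20$ or more with probability at most $2e^{-n'/800}$.

Both $\Gamma$ and its mean are even and 1-Lipschitz. A union bound over the $20K+1$ multiples of $1/20$ in $[0,K]$ therefore gives frequencies for which the deviation is at most $1/10$ on $[-K,K]$. Fix them. Then

$$\Gamma\ge-\tfrac1{10}\ \text{ for }|t|\le K,\qquad\Gamma\le\tfrac15\ \text{ for }7\le|t|\le K,\qquad\Gamma\ge\tfrac78\ \text{ for }|t|\le\tfrac12,$$

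where the last bound follows from $\cos y\ge1-y^2/2$.

Let $J$ be block diagonal and skew-symmetric with these frequencies. Let $z_0\in\mathbb R^{2n'}$ be a unit vector with equal norm in each block, so that $\langle z_0,e^{Jt}z_0\rangle=\Gamma(t)$.

*The family.* Divide time into $Q=\lfloor K/1300\rfloor$ slots $[1300i,1300(i+1))$. For a slot $i$ and a sign $\sigma=\pm1$, put $t^*=1300i+7$ and $u=e^{Jt^*}z_0$. On states $x=(z,y)\in\mathbb R^{2n'+1}$, padded with zeros if $n$ is larger, consider

$$\dot z=Jz-au,\qquad\dot y=\sigma a-\frac{\operatorname{sgn}(y)\sqrt{|y|}}{600},\qquad a=\Big(\langle u,z\rangle-\sigma y-\frac12\Big)_+ .$$

Take $x(0)=(z_0,0)$, let $X$ be the unit ball, and let $X_U=\{x\in X:y\ge1/10\}$.

The field is $(Jz,0)$ minus the gradient of the convex $C^1$ function $a^2/2+|y|^{3/2}/900$. Hence $\gamma=0$ and forward solutions are unique. The field has norm at most $3$ on $X$. Moreover $\frac d{dt}\|x\|^2\le-a$, so the trajectory stays in $X$ and $\bar a=\int_0^Ka\,dt\le1$.

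The pair $(z,\sigma y)$ does not depend on $\sigma$, and $0\le\sigma y\le\bar a$. Variation of constants gives

$$\langle u,z(t)\rangle=\Gamma(t-t^*)-\int_0^ta(s)\Gamma(t-s)\,ds.$$

For $|t-t^*|\ge7$, the right-hand side is at most $3/10$, so $a=0$. For $|t-t^*|\le\frac12$, we get $a\ge\frac38-2\bar a$. Integrating over this interval yields $\bar a\ge\frac18$. Therefore

$$\sigma y(t^*+7)\ge\frac18-\frac{14}{600}>\frac1{10}.$$

The system is thus unsafe for $\sigma=1$, and safe with margin $1/10$ for $\sigma=-1$.

After time $t^*+7$, the quantity $\sqrt{|y|}$ decreases at rate $1/1200$, so $y$ vanishes before the slot ends. The state is $(e^{Jt}z_0,0)$ before the slot and $(e^{Jt}z_1,0)$ after it, for some vector $z_1$. This vector does not depend on $i$ or $\sigma$. Indeed,

$$\big(e^{-1300iJ}z(1300i+\cdot),\ \sigma y(1300i+\cdot)\big)$$

solves the same initial value problem for all $i$ and $\sigma$. A reading outside the slot therefore reveals at most the label "before" or "after".

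*Counting.* The remaining argument is that of the egg-dropping puzzle. Fix the sampler's coins. If it ever reads inside slot $i$, the labels preceding the first such reading determine its time, and hence $i$. There are fewer than $2^M$ such label strings.

Within a run, once the label "after" appears it persists. The string is therefore determined by its length and by the position of the first "after", if any, in each of at most $r-1$ earlier runs. This leaves at most $(M+1)^r$ strings.

For every slot that is never hit, the answer does not depend on $\sigma$. With $i$ and $\sigma$ uniform, the success probability is thus at most

$$\frac12+\frac{\min\{(M+1)^r,2^M\}}{2Q}.$$

It must be at least $2/3$, and $Q/3\ge K/7800$.

**Part 3.** Take $X=[0,R]$, $x(0)=0$ and $X_U=[\eta,R]$. Let $w=2\pi\eta^2/(\gamma R^2)$, and divide time into $Q=\lfloor T/w\rfloor$ slots of length $w$. We may assume $Q\ge1$.

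Let $p(t)$ be either identically zero, or equal to $\eta\sin^2(\pi t/w)$ on one slot and zero elsewhere. Then $x=p$ solves

$$\dot x=-\frac{2\pi}wx+g(t),\qquad g=\frac{2\pi}wp+\dot p.$$

The values of $g$ lie in an interval of length $4\pi\eta/w$. Completing the square bounds the left-hand side of Assumption 1 by $2\pi\eta^2/w=\gamma R^2$.

On the zero trajectory, a sampler with budget $M$ reads inside some slot with probability at most $M/Q$. To distinguish the zero trajectory from the bump in that slot, it needs $M/Q\ge\frac13$.

**Part 4.** Take $X=[0,1]^2$, $x(0)=(1,1)$ and $X_U=\{x\in X:x_2-x_1\ge\frac14\}$. The system

$$\dot x_1=-2\omega\sqrt{x_1},\qquad\dot x_2=-\omega\sqrt{x_2}$$

has $\gamma=0$. Its solution is $x_1=(1-\omega t)_+^2$, $x_2=(1-\omega t/2)_+^2$, which is unsafe at $t=1/\omega$. Exchanging the coordinates gives a system that is safe with margin $1/(4\sqrt2)>1/6$. Both rest at the origin from time $2/\omega$ onwards.

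Give a sampler with a fixed budget the reading $(1,1)$ at time zero and $(0,0)$ at all positive times. For large $\omega$, with probability above $2/3$ it reads nowhere in $(0,2/\omega)$. On that event it behaves identically on the two systems. Its probabilities of answering "safe" then differ by less than $1/3$, so it does not decide safety. ∎
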